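# Sharp Curvature Bounds for the Population Objective of RKHS-Based Nonlinear Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Cheng estimate $q$ nonlinear indices of a $p$-dimensional covariate by locally minimizing the squared norm of a semiparametric estimating function over a reproducing kernel Hilbert space (RKHS). We determine what local optimality implies for the unpenalized population objective, when the regression and the compactly supported covariate density are smooth. For a Sobolev kernel of integer order $s\ge 2p+5$, every local minimizer whose indices have a joint density is a root. For the Gaussian kernel, this holds for indices with no critical point on the support. Suppose also that there are finitely many response features and that the index is bounded and uniformly nondegenerate. An estimating function of norm $\rho$ then forces negative curvature of size at least $c\rho^{s+2}$ or $\exp(-C\rho^{-1/2-\eta})$, respectively, for any $\eta>0$. Correctly specified examples show that the exponents $s+2$ and $1/2$ are optimal for all $q\le p$. For the sliced inverse regression objective with $p=q=1$, we construct a model in which gradient descent, with steps of the usual size, misses a subpopulation of mass about $\varepsilon$ for at least $c\varepsilon^{-s}$ or $c\exp(\varepsilon^{-1/2+\eta})$ iterations. This happens from every starting point in a ball of fixed radius.

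**Keywords:** reproducing kernel, estimating equation, nonlinear dimension reduction, strict saddle, lower bound

## 1. Introduction

Sufficient dimension reduction (SDR) replaces a covariate $X\in\mathbb R^p$ by a few indices that retain its information about a response $Y$. The linear model is
$$F(y\mid X)=F(y\mid \beta^TX)\quad\text{for all }y,\tag{1.1}$$
where $F$ is the conditional distribution function and $\beta$ is a $p\times q$ matrix. Sliced inverse regression [13] estimates the span of $\beta$ under a linearity condition on $X$. Ma and Zhu [14] removed that condition by using semiparametric estimating equations.

The nonlinear model is
$$F(y\mid X)=F(y\mid U(X)),\qquad U=(u_1,\dots,u_q)\in\mathcal H^q,\tag{1.2}$$
where $\mathcal H$ is an RKHS with feature map $\phi$. Kernel and generalized sliced inverse regression [22, 12] treat nonlinear SDR as an eigenproblem; see [2] for recent convergence rates. Cui and Cheng [3] instead carried the equations of [14] over to (1.2). For Hilbert-valued features $g(Y)$ and $a(X)$, their estimating function and its squared Hilbert–Schmidt norm are
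$$M(U)=E\big[\{g-E(g\mid U)\}\otimes\{a-E(a\mid U)\}\big],\qquad Q(U)=\|M(U)\|^2.\tag{1.3}$$
Their main method, GS-KSIR, takes $a=\phi$ and $g=E\{\phi(X)\mid Y\}$.

The consistency argument in [3] concerns a root in a shrinking ball around the true index. The algorithm is a local search on a nonconvex objective. To extend the theory to the output of such a search, one needs to know whether a local minimizer is a root, and how close to a root an approximate local minimizer must be.

The closest earlier result concerns principal curves. When $g=a=X$, the trace of $M(U)$ is their reconstruction error [7]. Duchamp and Stuetzle [5] proved that principal curves in the plane are saddle points, and the idea of a short-wavelength perturbation comes from their work. Ritter and Schulten [17] found a similar instability in Kohonen maps. These results concern a scalar squared error. The operator $M(U)$ need not be symmetric, and its norm need not decrease when $U$ becomes more informative.

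In optimization, the absence of spurious minima leads to fast algorithms when the negative curvature can also be bounded below [6, 11, 15]. Du et al. [4] constructed a chain of saddles that delays gradient descent for a time exponential in the dimension. Ruan, Liu and Jordan [19] showed that the choice of kernel affects the stationary points of kernel feature selection. We know of no earlier curvature bound for (1.3).

We obtain three results under the smoothness conditions of Section 2.

1. A local minimizer of $Q$ is a root, provided that $U(X)$ has a density (Sobolev kernel) or that $U$ has no critical point on the support (Gaussian kernel). This can fail on finite-dimensional subspaces of $\mathcal H$.
2. For finite-dimensional $g$ and bounded, uniformly nondegenerate $U$, the worst-case negative curvature at $\|M(U)\|=\rho$ has order $\rho^{s+2}$ for the Sobolev kernel of order $s$. For the Gaussian kernel it is exponentially small in a power of $1/\rho$, and the critical power is $1/2$. Thus the guarantee gets weaker as the kernel gets smoother.
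3. For GS-KSIR with $p=q=1$ and a binary response, one such saddle holds gradient descent in a ball of fixed radius for a correspondingly long time.

Section 2 gives the conditions and the theorems. Section 3 constructs the examples, and Section 4 discusses the scope of the results. All proofs are in the appendix.

## 2. The Population Objective of Nonlinear Sufficient Dimension Reduction

Let $1\le q\le p$. Let $g(Y)$ and $a(X)$ be square integrable with values in separable Hilbert spaces, and put $\mu(x)=E\{g(Y)\mid X=x\}$. We assume the following throughout.

**C1.** The kernel $k(x-x')$ is either the Sobolev (Matérn) kernel with RKHS $H^s(\mathbb R^p)$, for an integer $s\ge2p+5$, or the Gaussian kernel $\exp(-|x-x'|^2/2)$.

**C2.** $X$ has a density $f$ whose support $S$ lies in a cube $\Omega$, at distance at least one from its boundary. The functions $f$, $\langle\mu,e\rangle$ and $\langle a,e\rangle$ are bounded in $H^s(\Omega)$, uniformly over unit vectors $e$. For the Gaussian kernel this holds for every $s$.

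By *GS-KSIR* we mean $g=E\{a(X)\mid Y\}$ with $a=\phi$ or $a=\Sigma^{1/2}\phi$, where $\Sigma$ is the covariance operator of $\phi(X)$. The first choice gives the population equation of [3]. The second gives the population form of the Gram matrix criterion for GS-KSIR-I in their Section 2.3, read with the Frobenius norm. Both satisfy the condition on $a$ in C2.

We call $U\in\mathcal H^q$ *regular* if its Jacobian has rank $q$ on $S$. We call it *$L$-regular* if $\|U\|_{\mathcal H}\le L$ and the $q$th singular value of its Jacobian is at least $1/L$ on $S$.

### 2.1. The Estimation Equation and Its Second Variation

For GS-KSIR, the roots are exactly the sufficient indices.

**Lemma 1.** *For GS-KSIR, $M(U)=0$ if and only if $U$ satisfies (1.2).*

For regular $U$, let $\mathcal I[F]$ be the density of the image of the measure $F(x)\,dx$ under $U$. Then $\pi=\mathcal I[f]$ is the density of $U(X)$. Write
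$$\gamma_\mu(u)=E(\mu\mid U=u),\quad \gamma_a(u)=E(a\mid U=u),\quad \Xi(x,u)=\{\mu(x)-\gamma_\mu(u)\}\otimes\{a(x)-\gamma_a(u)\}.$$

**Lemma 2.** *Let $U$ be regular and $D\in C^3(\Omega)^q$. Then*
$$M(U+tD)=M(U)+tM_1(D)+t^2M_2(D)+o(t^2),$$
*where $M_1$ is linear and $M_2$ is quadratic. Both are bounded with respect to the $C^2$ norm, uniformly over $L$-regular $U$. If $\gamma_\mu$ and $\gamma_a$ have $C^2$ versions near $U(S\cap\operatorname{supp}D)$, then*
$$M_1(D)=E\{\partial_u\Xi(X,U)D\},\qquad M_2(D)=\tfrac12E\{\partial_u^2\Xi(X,U)(D,D)\}-\int_{\pi>0}\frac{\Gamma_\mu\otimes\Gamma_a}{\pi}\,du,\tag{2.1}$$
*where $\Gamma_\mu=\sum_j\{\partial_j\mathcal I[f\mu D_j]-\gamma_\mu\partial_j\mathcal I[fD_j]\}$ and $\Gamma_a$ is defined in the same way.*

The coefficient of $t^2$ in $Q(U+tD)$ is therefore
$$Q_2(D)=\|M_1(D)\|^2+2\langle M(U),M_2(D)\rangle.$$
We measure negative curvature by
$$\Lambda(U)=\sup\{-Q_2(D):\|D\|_{\mathcal H}\le1\}.$$

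### 2.2. Local Minima and Negative Curvature

Only the last term in (2.1) involves derivatives of $D$, so it dominates when $D$ varies rapidly across the level sets of $U$. Summing its leading part over an orthonormal basis on a level set gives a negative multiple of the conditional covariance of $\mu$ and $a$. That covariance averages to $M(U)$. This produces a descent direction without any positivity of $M(U)$.

**Theorem 3.** *Suppose that $U\in\mathcal H^q$, that $U(X)$ has a Lebesgue density, and that $M(U)\ne0$.*

*(a) For the Sobolev kernel, $U$ is not a local minimizer of $Q$.*

*(b) For the Gaussian kernel, the same holds if $U$ is regular. Without regularity, there is $c>0$ such that, for every $\eta>0$, some $D\in\mathcal H^q$ satisfies*
$$Q(U+D)\le Q(U)-c,\qquad \sup_{0\le t\le1}Q(U+tD)\le Q(U)+\eta.$$

The next theorem makes this quantitative. It applies to GS-KSIR when the response is categorical or sliced. Neither theorem assumes model (1.2).

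**Theorem 4.** *Suppose that $g$ takes values in a space of finite dimension $d$. Let $U$ be $L$-regular, with $\rho=\|M(U)\|>0$. Then*
$$\Lambda(U)\ge\begin{cases}c\,\rho^{s+2}&\text{for the Sobolev kernel},\\ \exp(-C\rho^{-1/2-\eta})&\text{for the Gaussian kernel and any }\eta>0.\end{cases}$$
*The constants depend only on $p,q,d,L,\Omega$, the bounds in C2, and $s$ or $\eta$.*

Suppose, for instance, that a second-order method stops at an $L$-regular point with $\Lambda(U)\le t$, for small $t$. Under the conditions of Theorem 4, $\|M(U)\|$ is then at most $Ct^{1/(s+2)}$ for the Sobolev kernel. For the Gaussian kernel it is at most $C\{\log(1/t)\}^{-2+\eta}$.

### 2.3. Lower Bounds and Gradient Descent

We now show that these exponents cannot be improved. Fix $\eta\in(0,1/2)$ and put
$$\lambda(\varepsilon)=\varepsilon^s\quad\text{(Sobolev kernel)},\qquad \lambda(\varepsilon)=\exp(-\varepsilon^{-1/2+\eta})\quad\text{(Gaussian kernel)}.$$
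In the next two theorems $\varepsilon>0$ is sufficiently small. All constants, including $L$ and the bounds in C2, are independent of $\varepsilon$.

**Theorem 5.** *For either kernel and all $1\le q\le p$, there are distributions $P_\varepsilon$ satisfying (1.2), features $g$ and $a$ with values in $\mathbb R^{q+1}$, and an $L$-regular stationary point $U^*$ of $Q$ such that*
$$\|M(U^*)\|\asymp\varepsilon,\qquad \Lambda(U^*)\le C\varepsilon^2\lambda(\varepsilon).$$

The features in Theorem 5 are chosen as part of the example. The next result uses GS-KSIR itself, and it controls a whole ball.

**Theorem 6.** *Let $p=q=1$ and $U^*(x)=e^{-x^2/2}$. For either kernel and either form of GS-KSIR, there are $r>0$ and distributions $P_\varepsilon$ with binary $Y$, satisfying (1.2), for which the following hold.*

*(a) $U^*$ is an $L$-regular stationary point, with $\|M(U^*)\|\asymp\varepsilon$ and $\Lambda(U^*)\le C\varepsilon^2\lambda(\varepsilon)$.*

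*(b) Whenever $\|U-U^*\|_{\mathcal H}\le r$, we have*
$$P(Y=1\mid X)-P(Y=1\mid U)\ge c$$
*on the event $\{X<0\}$, which has probability $\varepsilon/(1+\varepsilon)$.*

*(c) Let $\|U_0-U^*\|_{\mathcal H}\le r/2$ and $U_{j+1}=U_j-t_j\nabla Q(U_j)$, where the gradient is taken in $\mathcal H$ and $0\le t_j\le c\varepsilon^{-2}$. Then $\|U_j-U^*\|_{\mathcal H}\le r$ for all $j\le c/\lambda(\varepsilon)$.*

*(d) Let $\mathcal V\subset\mathcal H$ be a finite-dimensional subspace containing $U^*$. For $\varepsilon$ below a threshold depending on $\mathcal V$, the point $U^*$ is a local minimizer of $Q$ on $\mathcal V$.*

The largest positive curvature at $U^*$ has order $\varepsilon^2$. The step sizes in (c) therefore have the usual order, which is the reciprocal of that curvature. Part (d) shows that Theorem 3 depends on the index being an infinite-dimensional parameter.

## 3. Examples

Both examples contain a rare subpopulation that $U^*$ folds onto a common one. Fix $\theta\in(1-2\eta,1)$. A *bump* is a compactly supported function of Gevrey order $1/\theta$, meaning that its derivatives of order $j$ are bounded by $C^{j+1}(j!)^{1/\theta}$.

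**Case 1 (Theorem 5).** Put
$$U^\circ(x)=(x_1,\dots,x_q)e^{-|x|^2/4},\qquad U^*=\big((u_1^\circ)^2,u_2^\circ,\dots,u_q^\circ\big).$$
Their Fourier transforms show that both belong to $\mathcal H^q$. Let $\bar x$ be $x$ with its first coordinate negated.

Choose $q+1$ small closed balls in $\{x_1>0\}$, near the origin, with disjoint images under $U^*$. On each ball, $(U^*,x_{q+1},\dots,x_p)$ is an analytic chart. Let $f_0$ be a bump density that is positive exactly on their interiors, and set
$$f(x)=(1-\varepsilon)f_0(x)+\varepsilon f_0(\bar x).$$
The density $\pi$ of $U^*(X)$ does not depend on $\varepsilon$. Choose a bump $\chi$ supported in $\{\pi>0\}$ such that $\int\chi^2\pi$ has the same positive value over each of the $q+1$ images.

Let $\iota_j$ be a linear isometry from $\mathbb R^q$ onto $e_j^\perp\subset\mathbb R^{q+1}$. Near the $j$th ball and its reflection, define
$$\mu(x)=a(x)=\iota_jU^*(x)+\big(1\{x_1<0\}-\varepsilon\big)\chi(U^*(x))\,e_j,\tag{3.1}$$
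and extend by fixed smooth cutoffs. Let $g(Y)=Y$, where $Y$ is $\mu(X)$ plus independent standard normal noise. Since $U^\circ$ determines $U^*$ and the sign of $x_1$, it satisfies (1.2).

**Case 2 (Theorem 6).** Let $f_0$ be a smooth density supported in $[1/4,7/4]$, symmetric about $1$, and equal to one on $[3/4,5/4]$. Let $\varphi$ be a bump density that is positive exactly on the interior of $I=[1-b,1+b]$. Set
$$f(x)=\frac{f_0(x)+\varepsilon\varphi(-x)}{1+\varepsilon},\qquad \chi(z)=1-K(z-1),\qquad w=\frac{\varphi}{1+\varepsilon\varphi}.$$
The large constant $K$ and the small constant $b$ are fixed in A.7. The feature map $a$ is now determined. Define
$$\mathcal M_0=\int_Iw(z)\chi(z)\{a(-z)-a(z)\}\,dz,\quad m(x)=\langle\mathcal M_0,a(x)\rangle,\quad \Delta(z)=m(-z)-m(z).$$
On $[1-3b,1+3b]$, let $\zeta$ solve
$$\Delta\zeta'=-\chi m'-\varepsilon\{2w'\chi\Delta+w(\chi\Delta)'\},\qquad\zeta(1)=0.\tag{3.2}$$
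Multiply $\zeta$ by a fixed cutoff that equals one on $[1-2b,1+2b]$, and extend it by zero. For a small constant $c_0>0$ and $z>0$, define the response on the support by
$$P(Y=1\mid X=z)=\tfrac12+c_0\zeta(z),\qquad P(Y=1\mid X=-z)=\tfrac12+c_0\{\zeta(z)+\chi(z)\}.$$
Any element of $\mathcal H$ that is close to $x\mapsto x$ in $C^1(\Omega)$ is injective on $S$, so (1.2) holds. Equation (3.2) is the condition for $U^*$ to be stationary.

## 4. Conclusion

An infinite-dimensional index removes the spurious local minima of (1.3) within the classes covered by Theorem 3. The descent directions in Theorem 4, however, vary on the scale $\sqrt\rho$, and a smooth kernel gives such directions a large norm. Theorems 5 and 6 show that this cost is unavoidable. For the Gaussian kernel, a uniform guarantee based only on approximate second-order stationarity can bound $\|M(U)\|$ no better than by a power of the logarithm of the tolerance.

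The results concern the population objective, without the bandwidth and penalty of [3], and features $g$ that do not depend on $U$. Our covariate density vanishes smoothly at the edge of its support, whereas [3] assumes a density bounded below. The iteration bound is proved for gradient descent, not for Newton–Raphson. We do not settle whether spurious local minima occur at indices without a density, or at irregular indices for the Gaussian kernel.

## Reference

[1] T. Bagby, L. Bos and N. Levenberg. Multivariate simultaneous approximation. *Constr. Approx.*, 18:569–577, 2002.

[2] C. F. Choi, Y. Tang and B. Li. On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606, 2026.

[3] W. Cui and H. Cheng. An RKHS-based semiparametric approach to nonlinear sufficient dimension reduction. arXiv:2101.01535, 2021.

[4] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

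[5] T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *Ann. Statist.*, 24:1511–1520, 1996.

[6] R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

[7] S. Gerber and R. Whitaker. Regularization-free principal curve estimation. *J. Mach. Learn. Res.*, 14:1285–1302, 2013.

[8] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13:203–210, 1963.

[9] M. I. Freidlin. On the factorization of non-negative definite matrices. *Theory Probab. Appl.*, 13:354–356, 1968.

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[11] C. Jin, P. Netrapalli, R. Ge, S. M. K kade and M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. arXiv:1902.04811, 2019.

[12] K.-Y. Lee, B. Li and F. Chiaromonte. A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *Ann. Statist.*, 41:221–249, 2013.

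[13] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86:316–327, 1991.

[14] Y. Ma and L. Zhu. A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.*, 107:168–179, 2012.

[15] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108:177–205, 2006.

[16] R. S. Phillips and L. Sarason. Elliptic-parabolic equations of the second order. *J. Math. Mech.*, 17:891–917, 1968.

[17] H. Ritter and K. Schulten. Convergence properties of Kohonen's topology conserving maps: fluctuations, stability, and dimension selection. *Biol. Cybern.*, 60:59–71, 1988.

[18] L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

[19] F. Ruan, K. Liu and M. I. Jordan. Taming nonconvexity in kernel feature selection: favorable properties of the Laplace kernel. arXiv:2106.09387, 2021.

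[20] A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.*, 48:883–890, 1942.

[21] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52:4635–4643, 2006.

[22] H.-M. Wu. Kernel sliced inverse regression with applications to classification. *J. Comput. Graph. Statist.*, 17:590–610, 2008.

## Appendix

### A.1. Preliminary Estimates

By Sobolev embedding, $\mathcal H\subset C^{p+5}$, and $f,\mu,a$ are bounded in $C^5$. The Gaussian RKHS embeds in every $H^s$. It has the orthonormal basis $x^\nu e^{-|x|^2/2}/\sqrt{\nu!}$, and its elements are entire functions bounded by $C\|\cdot\|_{\mathcal H}$ on each compact subset of $\mathbb C^p$ [21]. Both spaces in C1 are dense in $C^3(\Omega)$.

Let $U$ be regular. Locally, $U$ and $p-q$ of the coordinates form a chart. A partition of unity therefore gives $\|\mathcal I[F]\|_{C^j}\le C\|F\|_{C^j}$ for $j\le5$ and $F$ supported in $S$. The constant is uniform over $L$-regular $U$.

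A nonnegative $C^2$ function $h$ on a Euclidean space satisfies Glaeser's inequality [8],
$$|\nabla h|^2\le2h\sup\|\nabla^2h\|.\tag{A.1}$$
Apply it to $\pi$ and to $\mathcal I[f(\|F\|_\infty+F)]$. This gives
$$\|\nabla\mathcal I[fF]\|\le C\|F\|_{C^2}\sqrt\pi,\tag{A.2}$$
first for scalar $F$ and then, by duality, for Hilbert-valued $F$. The quotient rule now shows that, on $\{\pi>0\}$ and for $j\le3$,
$$\|\partial^j\mathcal I[fF]\|\le C\|F\|_{C^3}\pi^{1-j/2},\qquad \|\partial^j\gamma_\mu\|+\|\partial^j\gamma_a\|\le C\pi^{-j/2}.\tag{A.3}$$

The Gevrey class of order $1/\theta>1$ contains cutoffs. It is stable under products, analytic changes of variables and integration over some of the variables. Its compactly supported elements have Fourier transforms bounded by $Ce^{-c|\omega|^\theta}$, with constants controlled by the derivative bounds and the support [10, 18].

**Lemma 7.** *Suppose that $\|h\|_{H^s}\le CA$ in the Sobolev case, or that $|\hat h(\omega)|\le CAe^{-c|\omega|^\theta}$ in the Gaussian case. For every $\kappa>0$ and small $\varepsilon$,*
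$$\varepsilon\|\nabla h\|_2^2\le\kappa\|h\|_2^2+C_\kappa\lambda(\varepsilon)A^2.$$

**Proof.** Use Plancherel's identity and split the integral at $|\omega|^2=\kappa/\varepsilon$. The high frequencies contribute at most $C_\kappa A^2\varepsilon^s$ or $C_\kappa A^2\exp(-c_\kappa\varepsilon^{-\theta/2})$. Finally, $\theta/2>1/2-\eta$. ∎

### A.2. Proof of Lemma 1

Conditional independence gives $M(U)=0$. For the converse, let $P_Y$ and $P_U$ denote conditional expectation operators. The functions $\langle a,e\rangle$ and the constants span a dense subspace of $L^2(P_X)$. For $a=\Sigma^{1/2}\phi$, this uses the fact that $\ker\Sigma$ consists of almost surely constant functions.

Thus $M(U)=0$ implies $E\{(P_Yh)(h'-P_Uh')\}=0$ for all $h,h'\in L^2(P_X)$. Taking $h=h'-P_Uh'$ gives $P_Y(h'-P_Uh')=0$. For each bounded $\psi$, the function $E\{\psi(Y)\mid X\}$ is therefore orthogonal to every $h'-P_Uh'$. It is consequently a function of $U$. ∎

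### A.3. Proof of Lemma 2

Let $\mathcal I_t$ be the operator $\mathcal I$ for $U+tD$, and put $(\pi_t,A_t,B_t)=\mathcal I_t[f(1,\mu,a)]$. For small $t$, these functions have a common compact support and are bounded in $C^2$ jointly in $(t,u)$. Differentiation against test functions gives
$$\partial_t\mathcal I_t[F]=-\sum_j\partial_j\mathcal I_t[FD_j],\qquad \partial_t^2\mathcal I_t[F]=\sum_{i,j}\partial_i\partial_j\mathcal I_t[FD_iD_j].\tag{A.4}$$
Choose bounded versions of $\gamma_\mu$ and $\gamma_a$ at $t=0$. Expanding the last product below verifies the identity
$$\begin{aligned}M(U+tD)=E(\mu\otimes a)&-\int(A_t\otimes\gamma_a+\gamma_\mu\otimes B_t-\pi_t\gamma_\mu\otimes\gamma_a)\,du\\&-\int_{\pi_t>0}\frac{(A_t-\pi_t\gamma_\mu)\otimes(B_t-\pi_t\gamma_a)}{\pi_t}\,du.\end{aligned}\tag{A.5}$$
The right side of the first line is twice differentiable in $t$ and equals $E\,\Xi(X,U+tD)$.

The vector $A_t-\pi_t\gamma_\mu$ vanishes at $t=0$. By (A.2), (A.4) and Taylor expansion about $t$, its norm is at most $C(|t|\sqrt{\pi_t}+t^2)$. Its norm is also at most $C\pi_t$. The two bounds together give $C|t|\sqrt{\pi_t}$, and the same holds for $B_t-\pi_t\gamma_a$. The last integrand in (A.5) is thus uniformly $O(t^2)$.

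On $\{\pi>0\}$, that integrand divided by $t^2$ tends to $\Gamma_\mu\otimes\Gamma_a/\pi$. On $\{\pi=0\}$, the functions $\mathcal I[fD_j]$ and $\mathcal I[fD_iD_j]$ vanish, so their first two derivatives vanish almost everywhere there. Hence $\pi_t=o(t^2)$ almost everywhere on that set, and the limit is zero.

Dominated convergence proves the expansion. The bounds on $M_1$ and $M_2$ follow from (A.2) and (A.4). Differentiating $E\,\Xi(X,U+tD)$ gives (2.1). ∎

### A.4. Proof of Theorem 3

Regard $M=M(U)$ as an operator, and put $\rho=\|M\|$ and $m(x)=Ma(x)/\rho$. A tilde denotes subtraction of the conditional mean given $U$. Define
$$\tau(u)=\pi(u)E\{\langle\tilde\mu,\tilde m\rangle\mid U=u\},\qquad\text{so that}\quad\int\tau=\rho.\tag{A.6}$$

Sard's theorem [20] says that the critical values of a $C^{p-q+1}$ map from $\mathbb R^p$ to $\mathbb R^q$ form a null set. Those arising from $S$ also form a compact set. Off this set, $\mathcal I$ has the local smoothness described in A.1. We can therefore choose a noncritical value $u_0$ with $\tau(u_0)>0$.

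Let $\nu$ be the conditional law of $X$ at $u_0$, defined by $\int F\,d\nu=\mathcal I[fF](u_0)/\pi(u_0)$. Choose an orthonormal basis $(b_j)$ of $L^2(\nu)$ consisting of polynomials. Parseval's identity gives
$$\sum_j\Big\langle\int b_j\tilde\mu\,d\nu,\int b_j\tilde m\,d\nu\Big\rangle=\frac{\tau(u_0)}{\pi(u_0)}>0.$$
Let $b$ be a basis element whose term is positive. For a nonzero smooth $\beta$ supported in the unit ball, put
$$D(x)=b(x)\,\beta\{(U(x)-u_0)/\ell\}\,e_1.$$
After multiplication by a cutoff equal to one near $S$, this belongs to $(H^s)^q$.

For small $\ell$ and $t$, the perturbation only moves points within a fixed ball of noncritical values around $u_0$. The difference $M(U+tD)-M(U)$ is unchanged if $f$ is multiplied by a cutoff in $U$ equal to one on that ball. The proof of Lemma 2 therefore applies, even if $U$ is not regular elsewhere.

On $|u-u_0|\le\ell$ we have
$$\Gamma_\mu=\ell^{-1}(\partial_1\beta)\{(u-u_0)/\ell\}\,\pi(u_0)\int b\tilde\mu\,d\nu+O(1),$$
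and similarly for $a$. By (2.1), $M_1(D)=O(\ell^q)$ and
$$\langle M,M_2(D)\rangle=-c\,\ell^{q-2}+O(\ell^{q-1}),\qquad c>0.$$
Fix $\ell$ so small that $Q_2(D)<0$. For one choice of the sign of $D$, we have $Q(U+tD)<Q(U)$ for all small $t>0$. This proves (a). If $U$ is regular, approximate $D$ in $C^2$ by an element of the Gaussian RKHS. Lemma 2 then proves the first claim of (b).

For the second claim, rescale $D$ so that the decrease holds for $0<t\le1$ and every $U+tD$ has the same critical set in $S$. This set is $P_X$-null, by Sard's theorem and the existence of $\pi$. Split $f=f_1+f_2$ by a cutoff so that $f_1$ vanishes near this set and $\int f_2$ is arbitrarily small.

The map $(A,B,\pi)\mapsto A\otimes B/\pi$ is homogeneous of degree one and Lipschitz on the cone $\|A\|,\|B\|\le C\pi$. Replacing $f$ by $f_1$ therefore changes $M$ by at most $C\int f_2$, at every index. With $f_1$ in place of $f$, local charts show that $M$ is continuous in the $C^3$ norm at each point of the compact segment $\{U+tD\}$. Approximating $D$ in $C^3$ by elements of $\mathcal H^q$ thus approximates $Q$ uniformly along the segment. ∎

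### A.5. Proof of Theorem 4

We keep the notation of (A.6). Put $\ell=\kappa\sqrt\rho$, where $\kappa$ is a small constant. Until $\kappa$ is fixed in Step 3, the constants $c$ and $C$ do not depend on it.

**Step 1: a window of level sets.** Let $\xi=(1,\mu,m)\in\mathbb R^{2d+1}$ and $N=\mathcal I[f\xi\xi^T]$. The components of $\xi$ are bounded in $H^s(\Omega)$. The matrix $N$ is positive semidefinite and bounded in $C^5$, and $\|N\|\le C\pi$. Define a bounded symmetric matrix $J(u)$ by
$$v^TJ(u)v=\langle v_\mu-v_0\gamma_\mu(u),\,v_m-v_0\gamma_m(u)\rangle,\qquad v=(v_0,v_\mu,v_m),$$
where $\gamma_m=M\gamma_a/\rho$. On $\{\pi>0\}$,
$$\tau=\operatorname{tr}(JN),\qquad\partial\tau=\operatorname{tr}(J\,\partial N).$$
The term containing $\partial J$ vanishes because $\tilde\mu$ and $\tilde m$ have conditional mean zero. One more differentiation and (A.3) give $\|\nabla^2\tau\|\le C$.

The function $\tau$ is continuous, has bounded support and integrates to $\rho$. At a maximum point $u_0$, we therefore have $\tau(u_0)\ge c\rho$ and $\pi_*:=\pi(u_0)\ge c\rho$. By (A.1), $\sqrt\pi$ is Lipschitz. For small $\kappa$, on the ball $O=\{|u-u_0|<\ell\}$,
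$$\pi\asymp\pi_*,\qquad\tau\ge c\rho,\qquad|\nabla\tau|\le C\ell.\tag{A.7}$$

**Step 2: conditional whitening.** We construct a smooth symmetric matrix function $Z$ on $O$ such that, with $T=NZ$,
$$\|\partial^jZ\|\le C_j\ell^{-1-j}\quad(j\ge0),\qquad\|ZNZ\|\le2,\qquad\|\partial T\|\le C,\tag{A.8}$$
$$\|\partial^j(TT^T-N)\|\le C\ell^{2-j}\quad(j=0,1).\tag{A.9}$$
Let $G=N+\ell^2\mathrm{Id}$, and let $G^\circ$ be its Taylor polynomial of degree four at $u_0$. On $O$ we have $\|\partial^j(G-G^\circ)\|\le C\ell^{5-j}$ for $j\le1$, so $G^\circ\succeq G/2$. Set $Z=(G^\circ)^{-1/2}$. The bound on $ZNZ$ follows.

By (A.1),
$$|v^T(\partial N)v|\le C|v|(v^TNv)^{1/2}.\tag{A.10}$$
The higher derivatives of $G^\circ$ are bounded. It follows that $|v^T(\partial^jG^\circ)v|\le C_j\ell^{-j}v^TG^\circ v$ for all $j\ge1$. Differentiating the inverse gives
$$\|\partial^j(G^\circ+t^2)^{-1}\|\le C_j\ell^{-j}(\ell^2+t^2)^{-1}.$$
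The matrix $Z$ is a constant multiple of $\int_0^\infty(G^\circ+t^2)^{-1}dt$, which proves the first bound in (A.8). The same estimates hold for $G$ when $j\le1$. The resolvent identity then gives
$$\|\partial^j(Z-G^{-1/2})\|\le C\ell^{5-j}\int_0^\infty(\ell^2+t^2)^{-2}dt\le C\ell^{2-j},\qquad j=0,1.$$

It therefore suffices to prove the remaining bounds for the bounded matrix $T_0=NG^{-1/2}=G^{1/2}-\ell^2G^{-1/2}$. In an eigenbasis of $G$, with eigenvalues $g_i$,
$$(\partial G^{1/2})_{ik}=\frac{(\partial N)_{ik}}{\sqrt{g_i}+\sqrt{g_k}}.$$
This is bounded, by (A.10) with $v=e_i\pm e_k$. It is the classical argument for Lipschitz square roots [9, 16]. Hence $\|\partial T_0\|\le C$. Finally, $T_0^2-N=-\ell^2\mathrm{Id}+\ell^4G^{-1}$, which gives (A.9).

**Step 3: the second variation.** Fix a space of smooth functions, compactly supported in the open unit ball, of dimension $(2d+1)^2(q+1)+1$. It contains a function $\beta_0$ of unit $L^2$ norm such that $\beta(u)=\beta_0\{(u-u_0)/\ell\}$ satisfies
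$$\int\beta Z\,du=0,\qquad\int(u-u_0)_j\,\beta Z\,du=0\quad(1\le j\le q).\tag{A.11}$$
Note that $\|\beta\|_2^2=\ell^q$. For $1\le i\le2d+1$, put
$$\delta_i=\beta(U)\,\xi^TZ(U)e_i,\qquad D^{(i)}=(\delta_i,0,\dots,0).$$
Then $\mathcal I[f\xi\delta_i]=\beta Te_i$. Write a prime for $\partial_1$. For the direction $D^{(i)}$,
$$\langle M,\Gamma_\mu\otimes\Gamma_a\rangle=\rho\,\{(\beta Te_i)'\}^TJ(\beta Te_i)'.$$
The sum of these expressions over $i$ is
$$\rho\big[\beta'^2\operatorname{tr}(JTT^T)+\beta\beta'\operatorname{tr}\{J(TT^T)'\}+\beta^2\operatorname{tr}\{JT'(T')^T\}\big].$$
By (A.7)–(A.9), for small $\kappa$ the bracket is at least
$$c\rho\beta'^2-C\ell|\beta\beta'|-C\beta^2\ge c'\rho\beta'^2-C'\beta^2.$$
Divide by $\pi$ and integrate. Poincaré's inequality $\|\beta'\|_2^2\ge c\ell^{-2}\|\beta\|_2^2$ gives
$$\sum_i\int\frac{\langle M,\Gamma_\mu\otimes\Gamma_a\rangle}{\pi}\,du\ge\frac{\rho\ell^q}{\pi_*}(c\kappa^{-2}-C).\tag{A.12}$$

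Two terms remain. First, (A.3) gives $\|\partial_u^2\Xi\|\le C/\pi_*$ on $O$, and (A.8) gives $E\delta_i^2\le2\ell^q$. The first term of $M_2$ therefore contributes at most $C\rho\ell^q/\pi_*$ to $Q_2$.

Second, $M_1(D^{(i)})=\int\Theta\,\beta Ze_i\,du$, where
$$\Theta(u)=\mathcal I[f\,\partial_{u_1}\Xi(\cdot,u)\,\xi^T](u).$$
By (A.3), $\|\partial^2\Theta\|\le C\pi_*^{-1/2}$ on $O$. Conditions (A.11) remove the affine part of $\Theta$. Hence $\|M_1(D^{(i)})\|\le C\pi_*^{-1/2}\ell^{q+1}$, and its square is at most $C\rho\ell^q/\pi_*$.

Now fix $\kappa$ small enough that (A.12) dominates these two terms. Since $\pi_*\le C$, some $i$ satisfies
$$Q_2(D^{(i)})\le-c\rho\ell^q.\tag{A.13}$$

**Step 4: the norm of the direction.** Multiply $\delta_i$ by a cutoff that equals one near $S$ and is supported where the $q$th singular value of the Jacobian exceeds $1/(2L)$. Call the result $\delta$. Its support has volume at most $C\ell^q$.

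Each term of a derivative of $\delta$ of order at most $s$ contains a factor $\partial^j(\beta Z)(U)=O(\ell^{-1-j})$, multiplied by derivatives of $U$, $\xi$ and the cutoff. There are two cases.

- If all these derivatives have order at most $s/2$, they are bounded. The term then has $L^2$ norm at most $C\ell^{-1-s+q/2}$.
- Otherwise exactly one has larger order. It is bounded in $L^2$, and $j\le s/2+1$. Since $s\ge q+2$, the same bound holds.

Thus $\|\delta\|_{H^s}^2\le C\ell^{q-2-2s}$. Together with (A.13), this gives $\Lambda(U)\ge c\rho\ell^{2s+2}\ge c'\rho^{s+2}$ for the Sobolev kernel.

For the Gaussian kernel the norm estimate holds for every large $s$. Hence $\|\delta\|_{C^j}\le C_j\ell^{-j-p-2}$ for every large $j$. We use the simultaneous approximation theorem [1]: if $h\in C^j$ is supported in $\Omega$, there are polynomials $P$ of degree at most $n\ge2$ with
$$\|h-P\|_{C^2(\Omega)}\le C_jn^{2-j}\|h\|_{C^j}.$$
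Apply it to $h=\delta e^{|x|^2/2}$ with $n=\lceil C\ell^{-1-\eta}\rceil$. By taking $j$ and $C$ large, the error can be made smaller than any prescribed multiple of any power of $\ell$. By Lemma 2, inequality (A.13) persists for $Pe^{-|x|^2/2}$, with a smaller $c$.

The coefficients of $P$ are at most $C^n\sup_\Omega|P|$. The orthonormal basis in A.1 therefore gives $\|Pe^{-|x|^2/2}\|_{\mathcal H}\le\exp(Cn\log n)$. Since $n\log n\le C\rho^{-1/2-\eta}$, the result follows. ∎

### A.6. Proof of Theorem 5

In Case 1, $\gamma_\mu(u)=\gamma_a(u)=\iota_ju$ near the $j$th image. By the choice of $\chi$,
$$M(U^*)=c_1\varepsilon(1-\varepsilon)\,\mathrm{Id},\qquad c_1>0.$$
Thus only the traces of $M_1$ and $M_2$ enter their inner products with $M(U^*)$.

We have $\operatorname{tr}\Xi(x,u)=|\mu(x)-\iota_ju|^2$. Its gradient in $u$ vanishes at $u=U^*(x)$, so $U^*$ is stationary. Its Hessian is $2\,\mathrm{Id}$.

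For $D\in\mathcal H^q$, put
$$\Delta_D(u)=E(D\mid U^*=u,X_1<0)-E(D\mid U^*=u,X_1>0),\qquad h=\chi\pi\Delta_D.$$
By (3.1),
$$\Gamma_\mu=\Gamma_a=\pi\,\iota_jE(D\mid U^*=u)+\varepsilon(1-\varepsilon)(\operatorname{div}h)e_j.$$
The two summands are orthogonal, so (2.1) gives
$$\operatorname{tr}M_2(D)=E|D-E(D\mid U^*)|^2-\varepsilon^2(1-\varepsilon)^2\int\frac{(\operatorname{div}h)^2}{\pi}\,du.$$
By the law of total variance, the first term is at least $\varepsilon(1-\varepsilon)\int\pi|\Delta_D|^2$. Also, $\pi$ is bounded below on the support of $\chi$. Therefore
$$Q_2(D)\ge\varepsilon^2\big(c\|h\|_2^2-C\varepsilon\|\nabla h\|_2^2\big).$$

Finally, $h=\chi\,\mathcal I[f_0(x)\{D(\bar x)-D(x)\}]$. The charts are analytic and $f_0,\chi$ are bumps, so $h$ satisfies the hypothesis of Lemma 7 with $A=\|D\|_{\mathcal H}$. That lemma gives $Q_2(D)\ge-C\varepsilon^2\lambda(\varepsilon)\|D\|_{\mathcal H}^2$. ∎

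### A.7. Proof of Theorem 6

**Step 1: choice of the constants.** As $\varepsilon\to0$, the feature map converges in $C^3$ to a map $a_0$ that does not depend on $K$ or $b$. Put $m_0(x)=\langle a_0(-1)-a_0(1),a_0(x)\rangle$. We claim that $m_0'(1)<0$.

Both kernels are even and satisfy $k'<0$ on $(0,\infty)$. For $a=\phi$, we have $m_0'(1)=k'(2)<0$. For $a=\Sigma^{1/2}\phi$, let $1+T$ have density $f_0$. The symmetry of $T$ gives
$$m_0'(1)=-E\big[\{k(2+T)-k(2-T)\}k'(T)\,1\{T>0\}\big]<0.$$
In particular, $m_0(-1)-m_0(1)=\|a_0(-1)-a_0(1)\|^2>0$.

For fixed $K$, the function $m$ of Case 2 tends to $m_0$ in $C^3$ when first $\varepsilon\to0$ and then $b\to0$. We may thus arrange that $\Delta\ge c$, $m'\le-c$ and $1/2\le\chi\le2$ on $[1-3b,1+3b]$. The function $m$ is the convolution of $k$ with a smooth compactly supported function whose derivatives are bounded uniformly in $\varepsilon$. Hence (3.2) defines a smooth $\zeta$, and C2 holds uniformly.

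Put
$$\Psi(z,y)=\{\chi(z)+\zeta(z)-\zeta(y)\}\{a(-z)-a(y)\},\qquad\Pi=\langle\mathcal M_0,\Psi\rangle.$$
Then $\Pi(z,z)=\chi\Delta$ and $\Pi_y(z,z)=-\zeta'\Delta-\chi m'$. Equation (3.2) therefore implies
$$w\,\Pi_y(z,z)=\{\varepsilon w^2\Pi(z,z)\}'.\tag{A.14}$$
Differentiating (3.2) gives
$$\Pi_{yy}(z,z)=-\zeta''\Delta+2\zeta'm'-\chi m''=|m'|\Big\{K+\chi\,\frac{\Delta'+2m'}{\Delta}\Big\}+O(\varepsilon).$$
Choose $K$ large in terms of $m_0$, then $b$ small, and then $\varepsilon$ small. We obtain
$$\Pi_{yy}(z,y)\ge c\quad\text{for }z\in I\text{ and }|y-z|\le c.\tag{A.15}$$

**Step 2: an exact formula for the objective.** Let $U=U^*+D$ with $\|D\|_{\mathcal H}\le r$, where $r$ is small. Then $U$ is strictly monotone on $[1/4,7/4]$ and on its reflection. Each $z\in I$ has a unique partner $y(z)=z+\delta(z)$ with $U(y)=U(-z)$. Equivalently,
$$U^*(y)-U^*(z)=D(-z)-D(y).\tag{A.16}$$
The implicit function theorem gives $\|\delta\|_{C^2(I)}\le C\|D\|_{\mathcal H}$.

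On their common level set, the points $y$ and $-z$ have masses $y'\,dz$ and $\varepsilon\varphi\,dz$, both divided by $1+\varepsilon$. All other level sets in $S$ are single points. The covariance formula for a two-point distribution shows that
$$Q(U)=c_\varepsilon\|\mathcal M(\delta)\|^2,\qquad\mathcal M(\delta)=\int_I\frac{\varphi\,(1+\delta')}{1+\delta'+\varepsilon\varphi}\,\Psi(z,z+\delta)\,dz.\tag{A.17}$$
Here $c_\varepsilon=\{c_0\varepsilon\|v\|/(1+\varepsilon)\}^2$ and $v=E(a\mid Y=1)-E(a\mid Y=0)$. In particular, $Q$ is Fréchet differentiable on the ball and $\mathcal M(0)=\mathcal M_0$.

We check that $\|v\|\asymp1$. As $\varepsilon\to0$, the function $\zeta$ has a limit that is not constant near $1$. Since $\mathcal H$ is dense, $h_0=\operatorname{Cov}(Y,\phi(X))$ has a nonzero limit. Moreover,
$$\|h_0\|_{\mathcal H}^4=\operatorname{Cov}\{Y,h_0(X)\}^2\le\|\Sigma^{1/2}h_0\|_{\mathcal H}^2.$$
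This covers both choices of $a$. Hence $c_\varepsilon\asymp\varepsilon^2$ and $\|M(U^*)\|\asymp\varepsilon$.

At $X=-z$, the difference in (b) equals
$$c_0\,\frac{y'}{y'+\varepsilon\varphi}\,\{\chi(z)+\zeta(z)-\zeta(y)\}.$$
This is bounded below when $r$ is small, which proves (b).

**Step 3: bounds on the gradient.** Write
$$V_0=\int\varphi\delta^2,\qquad V_1=\varepsilon\int\varphi^2\delta'^2,\qquad V=V_0+V_1\le Cr^2.$$
The derivative of $\mathcal M$ at zero is
$$\mathcal M'(0)h=\int\{w\Psi_y(z,z)h+\varepsilon w^2\Psi(z,z)h'\}\,dz.$$
Integration by parts and (A.14) give
$$\|\mathcal M'(0)h\|^2\le C\int\varphi h^2,\qquad\langle\mathcal M_0,\mathcal M'(0)h\rangle=0.\tag{A.18}$$
So $U^*$ is stationary.

The second derivative in $\delta$ of the integrand in (A.17) is $O(\varphi)$. Every second derivative that involves $\delta'$ is $O(\varepsilon\varphi^2)$. Taylor's formula and (A.15) therefore give
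$$\mathcal M'(\delta)h=\mathcal M'(0)h+\int H\delta h+O\Big(\varepsilon\int\varphi^2(|\delta|+|\delta'|)(|h|+|h'|)\Big),\tag{A.19}$$
where $\|H\|\le C\varphi$ and $\langle\mathcal M_0,H\rangle\ge c\varphi$. It also follows that
$$\mathcal M(\delta)-\mathcal M_0=\mathcal M'(0)\delta+O(V).\tag{A.20}$$

A variation $D_1$ of $U$ induces the variation $h=\{D_1(-z)-D_1(y)\}/U'(y)$ of $\delta$, and $\|h\|_{C^1}\le C\|D_1\|_{\mathcal H}$. By (A.18)–(A.20),
$$\|\nabla Q(U)\|_{\mathcal H}^2\le C\varepsilon^4V.\tag{A.21}$$

For the radial variation $D_1=D$, equation (A.16) gives $h=\psi\delta$, where
$$\psi=\frac{\int_0^1(U^*)'(z+t\delta)\,dt}{U'(y)},\qquad\|\psi-1\|_{C^1}\le Cr.$$
Put $x_1=\mathcal M(\delta)-\mathcal M_0$ and $x_2=\mathcal M'(\delta)(\psi\delta)$. By (A.18)–(A.20),
$$\langle\mathcal M_0,x_2\rangle\ge cV_0-C(\varepsilon V_0+V_1),\qquad\|x_1-x_2\|^2\le Cr^2V.$$
Since $\langle x_1,x_2\rangle\ge-\|x_1-x_2\|^2/4$, for small fixed $r$ and small $\varepsilon$ we obtain
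$$\langle\nabla Q(U),D\rangle_{\mathcal H}=2c_\varepsilon\langle\mathcal M_0+x_1,x_2\rangle\ge\varepsilon^2(cV-CV_1).\tag{A.22}$$

**Step 4: the effect of the kernel.** The function $\varphi\delta$ satisfies the hypothesis of Lemma 7 with $A=\|D\|_{\mathcal H}$.

In the Sobolev case, differentiate (A.16) repeatedly. Induction gives $\|\delta\|_{C^{s-1}(I)}\le C\|D\|_{\mathcal H}$. In the $s$th derivative, $D^{(s)}$ occurs linearly with bounded coefficients. Since $y'$ is bounded below, this gives $\|\delta\|_{H^s(I)}\le C\|D\|_{\mathcal H}$.

In the Gaussian case, the holomorphic implicit function theorem extends $\delta$ to a fixed complex neighbourhood of $I$, with $|\delta|\le C\|D\|_{\mathcal H}$. Cauchy's estimates then give the required Gevrey bound on $\varphi\delta$.

By (A.1), $\varphi'^2\le C\varphi$, so $V_1\le2\varepsilon\|(\varphi\delta)'\|_2^2+C\varepsilon V_0$. Lemma 7 with small $\kappa$ turns (A.22) into
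$$\langle\nabla Q(U),D\rangle_{\mathcal H}\ge\varepsilon^2\{cV-C\lambda(\varepsilon)\|D\|_{\mathcal H}^2\}.\tag{A.23}$$
Integration along rays from $U^*$ completes (a). Along a fixed odd direction that is nonzero on $I$, we have $V\asymp\|D\|_{\mathcal H}^2$. Thus (A.21) and (A.23) also show that the largest positive curvature has order $\varepsilon^2$.

For $0\le t\le c\varepsilon^{-2}$ with $c$ small, (A.21) and (A.23) give
$$\|D-t\nabla Q(U)\|_{\mathcal H}^2\le\{1+C\lambda(\varepsilon)\}\|D\|_{\mathcal H}^2.$$
The distance from $U^*$ therefore needs at least $c/\lambda(\varepsilon)$ steps to grow from $r/2$ to $r$. This proves (c).

For (d), let $D\in\mathcal V$ and put $\sigma(z)=D(-z)-D(z)=U(y)-U(z)$. Then $\delta$ is $\sigma$ multiplied by a function that is bounded in $C^1$ and bounded away from zero. The functions $\sigma|_I$ form a finite-dimensional space, on which $(\int\varphi\sigma^2)^{1/2}$ is a norm. Hence $V_1\le C_{\mathcal V}\,\varepsilon V_0$. For small $\varepsilon$, the right side of (A.22) is nonnegative. So $Q$ is nondecreasing along every ray from $U^*$ in $\mathcal V$, up to distance $r$. ∎
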